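# The Number of Tours Needed to Approximate a Rectilinear Tour Location Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A facility in the plane serves groups of at most $m$ points by shortest rectilinear tours. We ask how many of the groups must be kept, with new weights, to reproduce the expected tour length within relative error $\varepsilon$ at every location. For all $m\ge4$ and $0<\varepsilon\le10^{-5}$ the worst-case answer is $\min\{(m/\varepsilon)^{2/3},\,1/\varepsilon\}$, up to absolute constant factors. The lower bound holds even if the weights may be negative and any rectilinear Weber function may be added for free. The upper bound is an existence result.

## INTRODUCTION

Drezner, Steiner and Wesolowsky [6] studied a version of the Weber problem in which customers are served on tours. An instance is a finite family of *groups* $S$, each a nonempty set of at most $m$ points in the plane, with probabilities $p_S>0$ that sum to one. If $\ell_S(x)$ is the length of a shortest rectilinear tour through $x$ and $S$, a facility at $x$ costs

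$$F(x)=\sum_S p_S\,\ell_S(x).$$

Call a function *separable* if it has the form $\varphi(x_1)+\psi(x_2)$, as every rectilinear Weber function does. It is shown in [6] that $F$ is separable when $m\le3$. For $m=4$, replacing each group by three corners of its enclosing rectangle gives a separable function $B$ with $B\le F\le1.25B$. A natural way to improve on this is to keep some of the true tours. We determine how many are needed.

For example, a planner may have a long record of delivery lists and want a short record that prices every warehouse site correctly, because rents and zoning will be known only later. We therefore call $G$ an *$\varepsilon$-approximation* if $|G(x)-F(x)|\le\varepsilon F(x)$ for all $x$. Let $K(m,\varepsilon)$ be the least $k$ such that every instance has an $\varepsilon$-approximation $\sum q_S\ell_S$ using at most $k$ of its own groups, with $q_S\ge0$. Define $K^*(m,\varepsilon)$ in the same way, but allow real weights and an arbitrary additional separable term. Thus $K^*=0$ for $m\le3$. We prove that for $m\ge4$ and $0<\varepsilon\le10^{-5}$,

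$$c\min\{(m/\varepsilon)^{2/3},1/\varepsilon\}\le K^*(m,\varepsilon)\le K(m,\varepsilon)\le C\min\{(m/\varepsilon)^{2/3},1/\varepsilon\}.\tag{1}$$

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. By (1), the Weber term saves at most a constant factor in the worst case once four-point tours occur. Longer tours increase the required number until $m$ is of order $\varepsilon^{-1/2}$, after which they make no further difference.

The location problem is due to Burness and White [5]. Simchi-Levi and Berman [13] gave a heuristic on networks with error at most 50%, and Bertsimas [3] sharpened the bound. These works seek one good location, which is a different task from approximating all of $F$. Aggregation error for rectilinear median problems is studied in [8].

Reweighted subfamilies of the kind we seek are known as coresets. General sampling methods [7] give sizes that grow at least like $\varepsilon^{-2}$. The closest sharp results concern groups of one point. Up to logarithmic factors, the optimal size is $\varepsilon^{-1/2}$ on a line [2], [9], and $\varepsilon^{-d/(d+1)}$ for Euclidean distances in fixed dimension $d$, as shown by Afshani and Schwiegelshohn [1]. We know of no earlier sharp bound for tours.

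Our main construction uses the parity of paths in a grid, the obstruction familiar from Itai, Papadimitriou and Szwarcfiter [10]. It makes one optimal tour length contain the product of two prescribed bit patterns, one in each coordinate of the facility. The upper bound combines a decomposition of $\ell_S$ with the partial coloring theorem of Lovett and Meka [11]. The device of repeatedly discarding light terms is borrowed from work on zonotopes, in particular Matoušek [12], and our count of dyadic squares follows an idea of Birman and Solomjak [4].

We first describe $\ell_S$, then give the two lower bounds, and finally show that they can be attained.

## Tour lengths

Let $d$ be the rectilinear distance and put $|x|=d(x,0)$. All rectangles and squares are closed and have sides parallel to the axes. Let $H_{ab}$ be the length of a shortest Hamiltonian path of $S$ from $a$ to $b$. Then

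$$\ell_S(x)=\min_{a,b}\{d(x,a)+d(x,b)+H_{ab}\},\tag{2}$$

where $a\ne b$ unless $S$ is a single point.

**Lemma 1:**

(a) $\ell_S$ is 2-Lipschitz, and $\big|\ell_S(x)-2|x|\big|\le\ell_S(0)$.

(b) If a rectangle contains $S$, and $x'$ is its nearest point to $x$, then $\ell_S(x)=\ell_S(x')+2d(x,x')$.

(c) If a horizontal or vertical line weakly separates $S$ from a square $Q$, then $\ell_S$ is separable on $Q$.

*Proof:* The Lipschitz bound follows from (2) and gives $\ell_S(x)\le 2|x|+\ell_S(0)$. For $a\in S$ we also have $\ell_S(x)\ge2d(x,a)\ge2|x|-2|a|\ge2|x|-\ell_S(0)$. Part (b), essentially Lemma 4 of [6], follows from $d(x,a)=d(x,x')+d(x',a)$. In (c), with a vertical line, every term of (2) is a function of $x_2$ plus the same term $\pm2x_1$. The horizontal case is symmetric. ∎

For $q\le x$ coordinatewise, let $[q,x]$ be the rectangle with these opposite corners, and put

$$Df[q,x]=f(x)-f(x_1,q_2)-f(q_1,x_2)+f(q).$$

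Let $\lambda(e)$ be the length of the horizontal projection of a segment $e$. A segment *crosses* a square if it meets the interior but has no endpoint there. We use the eight vectors

$$U=\{(1,0),\ (0,1),\ (1,\pm1),\ (1,\pm2),\ (2,\pm1)\}.$$

Each of them is perpendicular to another member of $U$.

**Lemma 2:** Let $|S|\le m$. There are at most $Cm^2$ segments $e$, called the *creases* of $S$, and numbers $|\gamma_e|\le4$, such that

$$D\ell_S[q,x]=\sum_e\gamma_e\,\lambda(e\cap[q,x])\qquad(q\le x).\tag{3}$$

Every crease is parallel to a vector of $U$ and is neither horizontal nor vertical. At most $C$ creases cross any one square. On a horizontal or vertical line, $\ell_S$ has at most $3(m+1)$ linear pieces.

*Proof:* The horizontal and vertical lines through $S$ cut the plane into at most $(m+1)^2$ closed cells. In one cell, each term of (2) is affine with gradient in $\{-2,0,2\}^2$. Hence $\ell_S$ is there a minimum of at most nine affine functions with distinct gradients. This gives the last assertion.

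It also divides the cell into at most nine convex regions. The common boundary of two regions is perpendicular to the difference of their gradients. In an unbounded cell all gradients agree in one component, so these boundaries are horizontal or vertical. The creases are the boundaries of positive length that are neither horizontal nor vertical. There are at most 36 in each cell, and their directions are as stated.

For all but finitely many $t$, the derivative $\partial_1\ell_S(t,y)$ is a step function of $y$. By continuity of $\ell_S$ it does not jump at horizontal boundaries. At a crease $e$ it jumps by a constant $\gamma_e$. Integrating $\partial_1\ell_S(t,x_2)-\partial_1\ell_S(t,q_2)$ over $q_1\le t\le x_1$ gives (3).

A crease that crosses a square $Q$ contains a full chord of $Q$. If the chord joins adjacent sides, its enclosing rectangle contains a corner of $Q$. If it joins opposite sides, that rectangle contains the center of $Q$, because the absolute slope lies between $1/2$ and $2$. So the cell of the crease contains one of five fixed points. At most 20 cells do so. ∎

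Let $Q$ have side $s$ and lower left corner $q$. A *ridge sum of complexity $b$* on $Q$ is a function $\sum_{w\in U}\varphi_w(\langle w,x\rangle)$ in which each $\varphi_w$, on the interval $\langle w,Q\rangle$,

- is continuous and piecewise linear with at most $b$ pieces;
- is $C$-Lipschitz and bounded in absolute value by $Cs$.

Complexity zero means that every $\varphi_w$ vanishes.

Let $\nu_S(Q)$ be the number of crease endpoints in the interior of $Q$, counted with multiplicity. For $x\in Q$, let $r_{S,Q}(x)$ be the part of the sum (3) that comes from creases with an endpoint in the interior of $Q$.

**Lemma 3:**

(a) On $Q$, the function $D\ell_S[q,x]-r_{S,Q}(x)$ is a ridge sum of complexity $C$.

(b) $r_{S,Q}$ is $C$-Lipschitz and $|r_{S,Q}|\le Cs$.

(c) If $Q'$ is one of the four quarters of $Q$, then $r_{S,Q}-r_{S,Q'}$ is a ridge sum of complexity $C\nu_S(Q)$ on $Q'$.

*Proof:* Suppose $e$ crosses $Q$ and lies on the line $f=0$, where $f(x)=x_1-\kappa x_2-t$ and $|\kappa|\le2$. The argument for (3), applied to $f^+=\max\{f,0\}$, gives

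$$\lambda(e\cap[q,x])=\pm Df^+[q,x]\qquad(x\in Q).$$

Since the line meets $Q$, this is a ridge sum of complexity $C$. Only $C$ creases cross $Q$, and creases missing its interior contribute nothing. This proves (a). Part (b) follows from (a), Lemma 1(a) and $r_{S,Q}(q)=0$.

For (c), write $r=r_{S,Q}$ and let $q'$ be the lower left corner of $Q'$. For $x\in Q'$, splitting $[q,x]$ into four rectangles at $q'$ gives

$$r(x)-r_{S,Q'}(x)=r(x_1,q_2')+r(q_1',x_2)-r(q')+\sum_e\gamma_e\lambda(e\cap[q',x]).$$

The last sum is over creases that cross $Q'$ and have an endpoint in the interior of $Q$. It is a ridge sum of complexity $C$, as above. Each crease occurring in $r$ contributes at most two breakpoints to each of the first two terms, and (b) bounds their sizes and slopes. If $\nu_S(Q)=0$, every term vanishes. ∎

## 4-point tours

For short tours we can prove a bound that also allows new groups. As in the one-dimensional bounds of [2], [9], we find a region in which the approximation is too simple.

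**Theorem 4:** For $0<\varepsilon\le10^{-5}$ there is an instance with four-point groups that has the following property. Suppose a separable function plus a real linear combination of $\ell_{T_1},\dots,\ell_{T_k}$ is an $\varepsilon$-approximation, where the $T_j$ are arbitrary groups of at most $m'$ points. Then $k\ge c\,\varepsilon^{-2/3}/m'^2$.

*Proof:* Let $S$ consist of the corners of a square $R$ of side $\sigma$. Put $P(x)=d(x,\partial R)$ on $R$ and $P(x)=0$ elsewhere. Inserting $x\in R$ in the perimeter tour costs $2P(x)\le\sigma$, while the other tours of $S$ already have length $6\sigma$. With Lemma 1(b) this gives

$$\ell_S(x)=4\sigma+2d(x,R)+2P(x).$$

The term $d(x,R)$ is separable. (Case c of [6] lists such configurations as having no insertion cost inside $R$. In fact the 25% bound of that paper is attained at the center.)

Let $h$ be the largest integer with $25600\,\varepsilon h^3<1$. Divide the unit square into $h^2$ equal boxes. At the center of each box place such a group, with $\sigma=1/(20h)$ and probability $h^{-2}$. Then $F\le5$ on the unit square.

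Let $G$ be the approximation, and suppose some box has no crease endpoint of any $T_j$ in its interior. By Lemmas 1(c) and 3(a), on that box $F-G$ equals $2P/h^2$ plus a sum of functions that are each constant along some vector of $U$.

Apply the eight difference operators with steps $\sigma w$, $w\in U$, at the center of the box. This forms a signed sum of 256 values. All are taken inside the box, since no sum of distinct vectors of $U$ has a coordinate larger than 9 in absolute value. The operators annihilate everything except $2P/h^2$. No nonempty subset of $U$ sums to zero, so exactly one of the 256 values is taken in $R$, namely the one at its center. Therefore

$$\frac{\sigma}{h^2}=\frac1{20h^3}\le256\cdot5\varepsilon,$$

contrary to the choice of $h$.

Every box thus has a crease endpoint in its interior. Lemma 2 gives $Ckm'^2\ge h^2\ge c\,\varepsilon^{-2/3}$. ∎

## Longer tours

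We now place about $m^2$ mutually independent groups in each box.

Fix $n\ge1$ and put $W=8n+8$. For $u\in\{0,1\}^n$ and an integer $L\ge W$, the *comb* $C(u,L)$ consists of the ladder $\{0,\dots,L\}\times\{0,1\}$ together with a tooth

$$\{8i,\dots,8i+3\}\times\{-3,-2,-1\}$$

for each $i\in\{1,\dots,n\}$ with $u_i=1$. Its $i$-th *entry* is the point $(8i,-3u_i)$.

**Lemma 5:** From each entry, the comb has a Hamiltonian path of unit steps ending in $\{(L,0),(L,1)\}$. It also has one ending in $\{(L-1,0),(L,0)\}$.

*Proof:* If $u_i=1$, sweep the three rows of tooth $i$ rightward, leftward and rightward, and step up to $(t,0)$ with $t=8i+3$. If $u_i=0$, we start at $(t,0)$ with $t=8i$. Go left to $(0,0)$, up to $(0,1)$, and right to $(t+1,1)$. Then traverse the rungs $t+1,\dots,L$ alternately downward and upward.

This path uses every lower ladder edge to the left of column $t$, and every second one to the right of column $t+1$. So it uses one of the three lower edges above each remaining tooth. A tooth has a Hamiltonian cycle containing its three top edges: follow the top row, descend the right side, and zigzag back through the two lower rows. Delete one path edge and the cycle edge below it, and add the two vertical edges between their ends. Doing this for each remaining tooth gives the first path.

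If that path ends at $(L,0)$, it also serves as the second. Otherwise its last four points are $(L-1,1),(L-1,0),(L,0),(L,1)$. Reorder them as $(L-1,1),(L,1),(L,0),(L-1,0)$. ∎

For $u,v\in\{0,1\}^n$ define $S(u,v)=A\cup B$, where

$$A=\{(a,\,2W+b):(a,b)\in C(u,W)\},$$

$$B=\{(2W+b,\,a):(a,b)\in C(v,2W+1)\}.$$

Thus $A$ is a horizontal comb above the square $[0,W]^2$ and $B$ is a vertical comb to its right. Their teeth point toward the square. The number $N$ of points is even and at most $72n+54\le126n$. All points lie in $[0,33n]^2$.

**Lemma 6:** For $1\le i,j\le n$,

$$\ell_{S(u,v)}(8i,8j)=N-2+5W-8i-8j-2u_i-2v_j-2u_iv_j.\tag{4}$$

*Proof:* Put $x=(8i,8j)$. The distances from $x$ to the combs are

$$d_A=2W-8j-3u_i,\qquad d_B=2W-8i-3v_j.$$

They are attained at entry $i$ of $A$ and entry $j$ of $B$. Indeed, any other tooth gains at most 3 in one coordinate and loses at least 5 in the other. Note that $|d_A-d_B|\le W-1$. The distance between $A$ and $B$ is $W$: the two ladders are that far apart, and the teeth of $B$ are farther from $A$. Put

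$$\Lambda=d_A+d_B+W+N-2.$$

A tour has two edges at $x$ and $N-1$ other edges, each of length at least 1. If the neighbors of $x$ lie in different combs, one of the other edges joins the combs, so the length is at least $\Lambda$. If both neighbors lie in $A$, at least two edges join the combs, and the length is at least

$$2d_A+2W+N-3\ge\Lambda.$$

The same holds for $B$.

Conversely, Lemma 5 gives a unit-step Hamiltonian path of $A$ from entry $i$ to $(W,2W)$ or $(W,2W+1)$. It also gives one of $B$ from entry $j$ to $(2W,2W)$ or $(2W,2W+1)$. The two final points are at distance $W$ or $W+1$. Joining them, and joining both entries to $x$, gives a tour of length at most $\Lambda+1$.

Every closed rectilinear tour of integer points has even length. Hence the optimum is whichever of $\Lambda$ and $\Lambda+1$ is even. Since $N$ and $W$ are even, $\Lambda$ has the parity of $u_i+v_j$. The optimum is therefore $\Lambda+u_i+v_j-2u_iv_j$, which is (4). ∎

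### Example

Take $n=2$ and $u=v=(0,1)$, so that $W=24$ and $N=174$. Table 1 lists the four optimal lengths.

| $x$ | $d_A$ | $d_B$ | $\Lambda$ | $\ell_{S(u,v)}(x)$ |
|---|---|---|---|---|
| (8, 8) | 40 | 40 | 276 | 276 |
| (16, 8) | 37 | 32 | 265 | 266 |
| (8, 16) | 32 | 37 | 265 | 266 |
| (16, 16) | 29 | 29 | 254 | 254 |

*Table 1*

The values of $\Lambda$ are separable. Rounding up to even numbers produces the mixed difference $276-266-266+254=-2$.

**Theorem 7:** Let $n\ge2$ be a power of two and let $h\ge1$ be an integer. If $126n\le m$ and $1034\,\varepsilon n^2h^3\le1$, then $K^*(m,\varepsilon)\ge n^2h^2/8$.

*Proof:* Take the $n-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $n$. These sign vectors are orthogonal to each other, and each sums to zero. Write them as $\hat u=2u-1$ with $u\in\{0,1\}^n$.

Divide the unit square into $h^2$ equal boxes. In each box place the $(n-1)^2$ groups $S(u,v)$ formed from these rows, scaled by $\delta=1/(33nh)$ and translated to the lower left corner of the box. Give every group the probability $p=h^{-2}(n-1)^{-2}$. By (4), each group has tour length at most $(N+5W)\delta<7$ at some point of its box. Lemma 1(a) then gives $F\le11$ on the unit square.

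Let $G$ be an $\varepsilon$-approximation of the kind allowed in the definition of $K^*$. Fix a box, and let $x^{ij}$ be the image of $(8i,8j)$ in it. On these $n^2$ points use the inner product

$$\langle f,g\rangle=n^{-2}\sum_{i,j}f(x^{ij})g(x^{ij}).$$

The functions $e_{uv}(x^{ij})=\hat u_i\hat v_j$ are orthonormal, and they are orthogonal to all separable functions. Groups in other boxes are separable here, by Lemma 1(c). By (4), the tour length of this box's copy of $S(u,v)$ equals $-\tfrac{\delta}{2}e_{uv}$ plus a separable function. If $G$ omits this group, then

$$\langle F-G,e_{uv}\rangle=-p\delta/2,$$

whatever the other weights may be.

Suppose $G$ omits at least half of the groups of the box. Bessel's inequality gives

$$\max_{i,j}|F(x^{ij})-G(x^{ij})|\ge\frac{n-1}{\sqrt2}\cdot\frac{p\delta}{2}>\frac1{94\,n^2h^3}\ge11\varepsilon,$$

a contradiction. So $G$ uses at least $h^2(n-1)^2/2\ge n^2h^2/8$ groups. ∎

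## Selecting the tours

We will multiply the probabilities by factors $1+z_S$, many of which are zero. The vector $z$ is chosen to satisfy a *system*, by which we mean a countable family of inequalities $|\langle v,z\rangle|\le\tau_v$ with $v\in\mathbb R^k$ and $\tau_v\ge0$. Zero vectors are ignored. The *cost* of the system is

$$\sum_v\exp\!\big(-\tau_v^2/(16\|v\|_2^2)\big).$$

Each term is at most 1. If $\tau_v>0$, it is also at most $Cy$ and at most $Cy^2$, where $y=\|v\|_2^2/\tau_v^2$.

**Lemma 8** (Lovett and Meka [11])**:** A system of cost at most $k/16$ has a solution $z\in[-1,1]^k$ with at least $k/2$ coordinates equal to $\pm1$.

Theorem 4 of [11] gives this for finite systems, with at least $k/2$ coordinates within any prescribed small distance of $\pm1$. The form above follows by compactness of the cube.

**Lemma 9:** Let $\varphi_1,\dots,\varphi_k$ be continuous piecewise linear functions on an interval of length at most $Cs$, each $C$-Lipschitz and bounded by $Cs$. Suppose those that are not identically zero have at most $b$ pieces in total. For $\tau>0$ put $\omega=bs^2/\tau^2$. There is a system of cost at most $C\min\{\omega,\omega^{1/3}\}$ whose solutions satisfy $|\sum z_i\varphi_i|\le C\tau$ on the interval.

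*Proof:* At level 0 take the two vectors of endpoint values of the $\varphi_i$. At level $j\ge1$, divide the interval into $2^{j-1}$ equal parts. For each part take the vector whose $i$-th entry is the value of $\varphi_i$ at the midpoint minus its average at the two ends.

Entries at level $j$ are at most $Cs2^{-j}$ in absolute value. For $j\ge1$ an entry vanishes unless $\varphi_i$ has a breakpoint inside the part. So the squared norms at every level $j$ sum to at most $Cbs^24^{-j}$. Successive linear interpolation shows that

$$\Big|\sum_i z_i\varphi_i\Big|\le\sum_{j\ge0}\ \max_{v\text{ at level }j}|\langle v,z\rangle|.$$

Let $J\ge0$ be the least integer with $8^J\ge\omega$. Set $\tau_v=0$ at levels $j<J$, and $\tau_v=\tau2^{-(j-J)/2}$ at levels $j\ge J$. The displayed sum is then at most $C\tau$. Levels $j\ge J$ cost at most

$$\sum_{j\ge J}C\omega4^{-j}2^{j-J}\le C\omega4^{-J}.$$

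Levels $j<J$ exist only if $\omega>1$, and then they contain at most $2^J\le2\omega^{1/3}$ vectors. ∎

**Lemma 10:** Let $Q_0=[-1,1]^2$. For $1\le i\le k$ let

$$g_i(x)=\alpha_i\big(\ell_{S_i}(x)-2|x|\big),$$

where $0\le\alpha_i\le1$, $|S_i|\le m$, and $|g_i|\le1$ on $Q_0$. For every $\Delta>0$ there is a system of cost at most

$$C\min\{m\sqrt k/\Delta,\ k/\Delta^2\}$$

whose solutions satisfy $|\sum z_ig_i|\le C\Delta$ on $Q_0$.

*Proof:* We build one system for each of the two bounds. Divide $Q_0$ repeatedly into quarters, so that level $l$ has $4^l$ squares. Each $x\in Q_0$ lies in a nested chain $Q^0\supset Q^1\supset\cdots$ with $Q^0=Q_0$. Put $\theta(\rho)=\min\{\rho,1/\rho\}^{1/8}$. If each term of a positive sequence $\rho_l$ is at most a quarter of the previous one, then

$$\sum_l\theta(\rho_l)\le C.\tag{5}$$

*The first bound.* By Lemma 3(b),

$$g_i(x)=\big(g_i-\alpha_ir_{S_i,Q_0}\big)(x)+\sum_{l\ge0}\alpha_i\big(r_{S_i,Q^l}-r_{S_i,Q^{l+1}}\big)(x).\tag{6}$$

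Let $q$ be the lower left corner of $Q_0$. Since $|x|$ is separable, the first term of (6) equals

$$g_i(x_1,q_2)+g_i(q_1,x_2)-g_i(q)+\alpha_i\big(D\ell_{S_i}[q,x]-r_{S_i,Q_0}(x)\big).$$

By Lemmas 2 and 3(a), this is a ridge sum of complexity $Cm$. Apply Lemma 9 in each of the eight directions, with $b=Ckm$ and $\tau=\Delta$. Since $\min\{\omega,\omega^{1/3}\}\le\sqrt\omega$, the cost is at most $C\sqrt{km}/\Delta$.

For a dyadic square $Q$ of side $s$ put

$$\nu(Q)=\sum_i\nu_{S_i}(Q),\qquad \rho(Q)=\nu(Q)s^2/\Delta^2.$$

If $\nu(Q)>0$, apply Lemma 9 to the ridge sums $\alpha_i(r_{S_i,Q}-r_{S_i,Q'})$ of Lemma 3(c), for each quarter $Q'$ and each direction. Use $b=C\nu(Q)$ and $\tau=\Delta\,\theta(\rho(Q))$. The resulting cost for $Q$ is at most

$$C\min\{\rho(Q)^{5/12},\ \rho(Q)^{3/4}\}.\tag{7}$$

Along a chain, $\rho$ decreases by a factor of at least four at each step, and squares with $\nu=0$ contribute nothing to (6). By (5), every solution therefore satisfies $|\sum z_ig_i(x)|\le C\Delta$.

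It remains to add up (7). At each level the numbers $\nu(Q)$ sum to at most $M=Ckm^2$. Hence, for any $t>0$, the number of dyadic squares with $\rho(Q)\ge t$ is at most

$$\sum_{l\ge0}\min\Big\{4^l,\ \frac{4M\,4^{-l}}{t\Delta^2}\Big\}\le\frac{C\sqrt M}{\Delta\sqrt t}.$$

Grouping the squares according to $2^a\le\rho(Q)<2^{a+1}$ bounds the total cost by

$$\frac{C\sqrt M}{\Delta}\sum_{a\in\mathbb Z}2^{-a/2}\min\{2^{5a/12},2^{3a/4}\}\le\frac{Cm\sqrt k}{\Delta}.$$

The series converges because $5/12<1/2<3/4$.

*The second bound.* For $Q_0$ take the vector $(g_i(q))_i$. For every other dyadic square take the vector of differences between the values of the $g_i$ at its lower left corner and at that of its parent. These vectors telescope along a chain to $(g_i(x))_i$. At level $l$ their squared norms are at most $Ck4^{-l}$.

Put $\rho_l=k4^{-l}/\Delta^2$ and give each vector of level $l$ the tolerance $\Delta\,\theta(\rho_l)$. By (5), the required inequality holds. Each such vector costs at most $C\min\{1,\rho_l^{3/2}\}$, so the total cost is at most

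$$C\sum_l4^l\min\{1,\rho_l^{3/2}\}=\frac{Ck}{\Delta^2}\sum_l\min\{\rho_l^{-1},\rho_l^{1/2}\}\le\frac{Ck}{\Delta^2}.\qquad∎$$

The next lemma passes from one square to the whole plane. Put

$$\eta(k)=\min\{mk^{-3/2},\ 1/k\}.$$

**Lemma 11:** Suppose an instance has $k\ge128$ groups and $F(0)=1$. There are new probabilities on at most $7k/8$ of its groups whose objective $F'$ satisfies $F'(0)=1$ and

$$|F'(x)-F(x)|\le C\eta(k)\max\{1,|x|\}\qquad\text{for all }x.$$

*Proof:* Call $S$ *light* if $p_S\le4/k$ and $p_S\ell_S(0)\le4/k$. At least $k/2$ groups are light. For these put

$$\alpha_S=kp_S/4,\qquad g_S(x)=\alpha_S(\ell_S(x)-2|x|).$$

Lemma 1(a) gives $|g_S|\le1$ everywhere.

Let $Q_j=[-2^j,2^j]^2$, and let $\pi_j$ be the nearest point map onto $Q_j$. Let $\mathcal L_0$ be the family of light groups. For $j\ge1$, let $\mathcal L_j$ consist of the light groups not contained in $Q_{j-1}$. For a vector $z$ indexed by $\mathcal L_0$, write $E_j=\sum_{S\in\mathcal L_j}z_Sg_S$.

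If $S\subseteq Q_{j-1}$, Lemma 1(b) shows that $g_S(\pi_jx)=g_S(\pi_{j-1}x)$. Consequently, if $J\ge0$ is the least index with $x\in Q_J$,

$$E_0(x)=E_0(\pi_0x)+\sum_{j=1}^J\big(E_j(\pi_jx)-E_j(\pi_{j-1}x)\big).\tag{8}$$

For $j\ge1$, a group in $\mathcal L_j$ has $\ell_S(0)\ge2^j$. So $2^j\alpha_S\le1$ for every $j\ge0$ and $S\in\mathcal L_j$. The functions

$$y\mapsto g_S(2^jy)=2^j\alpha_S\big(\ell_{2^{-j}S}(y)-2|y|\big),\qquad S\in\mathcal L_j,$$

therefore satisfy the hypotheses of Lemma 10. Apply that lemma with parameter $2^j\Delta$. The resulting systems force $|E_j|\le C2^j\Delta$ on $Q_j$ for every $j$. Their total cost is at most $C\min\{m\sqrt k/\Delta,\ k/\Delta^2\}$.

Choose $\Delta=C_1k\,\eta(k)$, with the absolute constant $C_1$ so large that this cost is at most $k/64$. Add the two equations

$$\sum z_Sp_S=0,\qquad\sum z_Sp_S\ell_S(0)=0,$$

which cost at most 1 each. The whole system costs at most $k/32\le|\mathcal L_0|/16$. Lemma 8 gives a solution with at least $k/4$ coordinates equal to $\pm1$. After replacing $z$ by $-z$ if necessary, at least $k/8$ coordinates equal $-1$.

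Give each light group the probability $p_S(1+z_S)$ and leave the others unchanged. The two equations show that the probabilities sum to one, that $F'(0)=1$, and that $F'-F=(4/k)E_0$. By (8),

$$|E_0(x)|\le C2^J\Delta\le C\Delta\max\{1,|x|\},$$

which completes the proof. ∎

**Theorem 12:** For all $m\ge4$ and $0<\varepsilon\le10^{-5}$,

$$c\min\{(m/\varepsilon)^{2/3},1/\varepsilon\}\le K^*(m,\varepsilon)\le K(m,\varepsilon)\le C\min\{(m/\varepsilon)^{2/3},1/\varepsilon\}.$$

*Proof:* For $4\le m<252$ the lower bound follows from Theorem 4 with $m'=4$. For $m\ge252$, let $n$ be the largest power of two not exceeding

$$\min\{m/126,\ (1034\,\varepsilon)^{-1/2}\},$$

and let $h=\lfloor(1034\,\varepsilon n^2)^{-1/3}\rfloor$. Then $n\ge2$ and $h\ge1$, and Theorem 7 gives

$$K^*(m,\varepsilon)\ge c\,(n/\varepsilon)^{2/3}\ge c\min\{(m/\varepsilon)^{2/3},1/\varepsilon\}.$$

The middle inequality is immediate from the definitions.

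For the upper bound, move the origin to a minimizer of $F$. If $F(0)=0$, the only group is $\{0\}$. Otherwise rescale the plane so that $F(0)=1$. By minimality and Lemma 1(a),

$$F(x)\ge\max\{1,\,2|x|-1\}\ge\max\{1,|x|\}.$$

Fix an integer $k\ge128$ and apply Lemma 11 until at most $k$ groups remain. The sizes at which it is applied all exceed $k$, and each is at most $7/8$ of the preceding one. Since $\eta(tk)\le\eta(k)/t$ for $t\ge1$, the accumulated error is at most

$$C\eta(k)\max\{1,|x|\}\le C\eta(k)F(x).$$

This is at most $\varepsilon F(x)$ once $k$ is a sufficiently large constant multiple of $\min\{(m/\varepsilon)^{2/3},1/\varepsilon\}$. ∎

We close with two limits of the result. We have not bounded the time needed to select the tours. Also, the growth with $m$ in the lower bound is proved for groups taken from the instance. When new groups of at most $m$ points may be invented, Theorems 4 and 12 give the order $\varepsilon^{-2/3}$ for each fixed $m\ge4$, but they leave the dependence on $m$ open.
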